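# O3R: ORACLE-EFFICIENT REDUCED-RANK REGRESSION UP TO ONE RESPONSE DIRECTION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Robust reduced-rank estimators are often compared with an oracle that is told which observations are outliers. We ask what this information is worth when the outliers are independent of a Gaussian design but otherwise arbitrary. It is worth one response direction. With $p$ predictors, $q$ responses, rank $r$, and $\alpha N$ clean rows among $N$, the minimax squared error has order $r(p+q)/(\alpha N)+p/(\alpha^2N)$ once $N$ exceeds $q/\alpha+p/\alpha^2$ by logarithmic factors. We propose **O**racle-efficient **R**educed-**R**ank **R**egression (O3R), a polynomial-time distributed method that attains this rate. For a well-separated signal, its first term has the oracle's leading constant. Even with only about $(p+q)/\alpha$ observations, it estimates the coefficients on a hyperplane of response space at nearly the oracle rate.

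## 1 INTRODUCTION

When many responses are recorded together, a single fault can corrupt a whole response vector. She & Chen (2017) describe this by the mean-shift model

$$y_i=B^{*\top}x_i+\eta_i,\qquad \eta_i=\sqrt N c_i^*+\epsilon_i,\qquad i=1,\dots,N, \tag{1}$$

where $B^*\in\mathbb R^{p\times q}$ has rank at most $r\le\min\{p,q\}$, and $c_i^*=0$ on a fraction $\alpha$ of the rows. An oracle that knows these rows can fit them by reduced-rank least squares. For isotropic noise of variance $\sigma^2$, its first-order prediction risk is $\sigma^2r(p+q-r)/(\alpha N)$.

The distributed method D4R (Anonymous, 2026) thresholds the residual rows. Its error bound has order

$$\sigma\sqrt{r(p+q)/N}+\sigma(1-\alpha)(q+\log N).$$

Its experiments look much better than this bound. In the main simulation the oracle formula gives a root error of $0.208$, and the reported errors are $0.207$ for the oracle and $0.209$ for D4R. However, the simulated outliers are about thirty times larger than the noise, and almost all are detected. They are also independent of the design.

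This leaves a question. *Can the oracle be matched for all design-independent outliers, including those that cannot be detected and those that outnumber the clean rows?* For one response it cannot: the minimax squared error is $\sigma^2p/(\alpha^2N)$ (d'Orsi et al., 2021b), which is $1/\alpha$ times the oracle's. Fitting $q$ responses separately pays this price $q$ times. We show that it has to be paid only once.

Our **contributions** are the following. 1) We prove an oracle inequality with leading constant arbitrarily close to one. Its remainder is the error of a single univariate regression and does not depend on $q$ or $r$. 2) We show that, up to logarithms, the oracle's sample size and accuracy are attainable in polynomial time in all but one response direction. This covers sample sizes at which $B^*$ cannot be estimated consistently. 3) We prove a lower bound that matches the rate and shows that the exceptional direction is unavoidable.

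**Notations.** We write $s_j(A)$ for the $j$-th largest singular value, $\|A\|_2=s_1(A)$, and $\|A\|_\Sigma=\|\Sigma^{1/2}A\|_F$. The orthogonal projection onto a subspace $\mathcal T$ is $P_{\mathcal T}$. The number $\delta\in(0,1/8]$ is an accuracy parameter. The constants $c,C>0$ are absolute, $C_\delta$ depends only on $\delta$, and all may change between lines.

## 2 RELATED WORK

**Robust Low-rank Modeling.** She & Chen (2017) and D4R estimate the shifts together with $B^*$. Gao (2020) studies reduced-rank regression under Huber contamination, and Diakonikolas et al. (2026) study a single response whose corruption may depend on the covariates. These works allow design-dependent outliers, and their bounds contain an additive contamination term. Our outliers are independent of the design but may form any fraction below one.

**Oblivious Contamination.** For $q=1$, d'Orsi et al. (2021b) show that the Huber estimator attains the optimal squared error $\sigma^2p/(\alpha^2N)$ when $N\gtrsim p/\alpha^2$. Applied to each column, their result gives the rate $\sigma^2pq/(\alpha^2N)$. Even at full rank, we improve this by a factor of order $\min\{q,1/\alpha\}$. Extensions to sparse regression and entrywise-corrupted PCA keep the factor $\alpha^{-2}$ on the whole error (d'Orsi et al., 2021a). For one noiseless response, Diakonikolas et al. (2025a) prove a statistical query lower bound of order $\sqrt p/\alpha^2$, up to logarithms. Theorem 5 confines this dependence on $\alpha$ to one direction.

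**Gains from Higher Dimension.** The result closest in form to ours is by Diakonikolas et al. (2025b). They estimate the common mean of Gaussians with different covariances, with an oracle term plus a one-dimensional term, up to polylogarithmic factors. Their algorithm recursively splits off well-estimated subspaces, as our peeling rounds do. We allow arbitrary outlier laws, treat a low-rank matrix, and keep the leading constant. Donoho et al. (2013) show that James–Stein shrinkage approaches the oracle risk for block-sparse denoising as the blocks grow. That is a statement about an average over directions, whereas regression requires control of the worst ones.

**Techniques.** Our score functions are versions of the shrinkage function of Stein (1956). We adapt them by matrix multiplicative weights (Arora & Kale, 2007), which Dong et al. (2019) used for outlier scoring. We also use the method of mixtures (de la Peña et al., 2004) and a continuum Fano inequality (Duchi & Wainwright, 2013).

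## 3 O3R FRAMEWORK

The rows are divided among $m$ machines in any fixed way. We take $\alpha$ and $\sigma$ as known bounds and rescale so that $\sigma=1$. Set

$$\ell=100\delta^{-5}\log N,\qquad d_0=\min\{q,\lceil9/\delta^2\rceil\},\qquad \gamma=\frac1{4\log(e/\alpha)}.$$

O3R keeps an estimate $B$ and a $q\times q$ scale matrix $\Omega$. With $\Sigma$ the covariance of $x_i$, call the pair *valid* if

$$\Omega\succeq I_q+\ell\,(B^*-B)^\top\Sigma(B^*-B). \tag{2}$$

A *sweep* improves $B$ by estimating $D=(B^*-B)\Omega^{-1/2}$. It consists of communication rounds, each using a fresh batch of rows. A round is specified by a matrix $U\in\mathbb R^{q\times d}$ with orthonormal columns, an exponent $\beta\in[1/2,1]$, and positive definite matrices $A_i$. For each row in the batch, put

$$\rho_i=U^\top\Omega^{-1/2}(y_i-B^\top x_i),\qquad t_i=1+\rho_i^\top A_i\rho_i,\qquad w_i=t_i^{-\beta},$$

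$$\psi_i=w_i\rho_i,\qquad J_i=w_i\big(I_d-2\beta A_i\rho_i\rho_i^\top/t_i\big). \tag{3}$$

The central machine collects

$$G=\sum_i x_i\psi_i^\top,\qquad J=\sum_iJ_i,\qquad W=\sum_iw_i,$$

and the batch average $\hat\Sigma$ of $x_ix_i^\top$. We also write $V=\sum_i\psi_i\psi_i^\top$. The matrix $J_i$ is the transposed Jacobian of the score, so Gaussian integration by parts makes $\hat\Sigma^{-1}G$ an estimate of $DUJ$.

**Bulk round.** Take $U=I_q$ and $\beta=1$. Each machine reads its rows in order and uses

$$A_i=\frac{I_q}{q}+\frac{\Pi_i}{\delta},\qquad \Pi_i=\frac{\exp(\delta S_i/q)}{\operatorname{tr}\exp(\delta S_i/q)}, \tag{4}$$

where $S_i$ is the sum of $\psi_j\psi_j^\top$ over its earlier rows in the batch. This choice controls the variance in every direction. It also ensures that the matrix $Q=I_q-J/W$, which determines the bias, satisfies $\|Q\|_F\le3$. Only boundedly many directions can therefore carry substantial bias.

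Store $\tilde D=\hat\Sigma^{-1}G/W$. Let $U_{d_0}$ consist of the leading $d_0$ left singular vectors of $Q$, and put $P=I_q-U_{d_0}U_{d_0}^\top$.

**Peeling rounds.** For $d=d_0,\dots,1$, run a round with $U=U_d$ and $A_i=I_d/d$. Use $\beta=1-\gamma$ if $d\ge2$, and $\beta=1/2$ if $d=1$. If $Jv_R=sv_L$ is the leading singular triple of that round, set

$$z_d=U_dv_L,\qquad \hat\theta_d=\hat\Sigma^{-1}Gv_R/s.$$

The vector $\hat\theta_d$ estimates $Dz_d$. Let $U_{d-1}$ span the orthogonal complement of $z_d$ in the range of $U_d$.

**Update.** The sweep returns

$$B^+=B+\Big(\tilde D+\sum_{d=1}^{d_0}\hat\theta_dz_d^\top Q\Big)(I_q-PQ)^{-1}\Omega^{1/2},\qquad z^\top=z_1^\top Q(I_q-PQ)^{-1}. \tag{5}$$

This is a *full* sweep. A *partial* sweep skips the round $d=1$ and sets $z_1=U_1$ and $\hat\theta_1=0$.

Appendix A assembles the sweeps into two algorithms. Both run in polynomial time and use $O(\delta^{-2}\log N)$ rounds, with messages of $O((p+q)^2)$ numbers.

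## 4 THEORETICAL ANALYSIS

We use two assumptions.

**Assumption 1.** *The $x_i$ are i.i.d. $\mathcal N(0,\Sigma)$ with unknown $\Sigma\succ0$. The $\eta_i$ are mutually independent and independent of the design. There is an unknown fixed set $\mathcal S$ of at least $\alpha N$ clean rows such that $\mathbb E\eta_i\eta_i^\top\preceq\sigma^2I_q$ for $i\in\mathcal S$. Finally, $\operatorname{rank}(B^*)\le r$ and $\|\Sigma^{1/2}B^*\|_2\le\sigma N$.*

**Assumption 2.** *For a sufficiently large constant $K_\delta$, we have $\alpha N\ge K_\delta(p+mq)\log^4N$ and $N\ge3$.*

The rows outside $\mathcal S$ may have any laws. In particular, all deterministic shifts are allowed, and a machine may hold only outliers. The bound on $B^*$ is used only for initialization. We begin with the error of one sweep.

**Proposition 3.** *Suppose Assumptions 1 and 2 hold with $\Sigma=I_p$ and $\sigma=1$. Consider any sweep in Appendix A, with expected batch size $b$ in the bulk round and $b'$ in each peeling round. Fix a subspace $\mathcal T\subseteq\mathbb R^{p\times q}$ and $1\le u\le3\log N$, and put $e_0=\sqrt{(p+q+u)/(\alpha b)}$. With probability at least $1-3e^{-u}-N^{-3}$, if $(B,\Omega)$ is valid, then*

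$$F:=(B^+-B^*)\Omega^{-1/2}=E_0+E_1+E_2+fz^\top,$$

*where $\|z\|_2\le4$ and*

$$\|E_0\|_2\le Ce_0,\qquad \|E_1\|_2\le C\delta e_0,\qquad \|E_2\|_F^2\le C_\delta\frac{(p+u)\log(e/\alpha)}{\alpha b'}, \tag{6}$$

$$\|P_{\mathcal T}E_0\|_F^2\le\frac{(1+C\delta)\dim\mathcal T+C_\delta u}{\alpha b}. \tag{7}$$

*Moreover, $\|f\|_2^2\le C_\delta(p+u)/(\alpha^2b')$ in a full sweep, and $\|f\|_2^2\le1/\ell$ in a partial sweep.*

Only the rank-one term $fz^\top$ involves $\alpha^{-2}$. Iterating full sweeps and truncating the rank gives the oracle inequality.

**Theorem 4.** *Suppose Assumptions 1 and 2 hold and $\alpha^2N\ge K_\delta\,p\log^3N$. Let $1\le u\le\log N$. With probability at least $1-3e^{-u}-N^{-1}$, the output of Algorithm 1 satisfies*

$$\|\hat B-B^*\|_\Sigma\le \Lambda\,\sigma\sqrt{\frac{r(p+q-r+u)}{\alpha N}}+C_\delta\,\sigma\sqrt{\frac{p+u}{\alpha^2N}}, \tag{8}$$

*where $\Lambda$ is an absolute constant. One can take $\Lambda=1+C\delta$ if*

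$$s_r(\Sigma^{1/2}B^*)\ge K_\delta\,\sigma\sqrt{\frac{q}{\alpha N}+\frac{p+u}{\alpha^2N}}. \tag{9}$$

The second term in (8) is negligible when $\alpha r(p+q)/p\to\infty$. For fixed $\alpha$, it suffices that $r\to\infty$ or $q/p\to\infty$. In these regimes, under (9), O3R matches the oracle to within any prescribed factor greater than one.

The next result drops the requirement $N\gtrsim p/\alpha^2$.

**Theorem 5.** *Suppose Assumptions 1 and 2 hold with $\delta=1/8$, and let $q\ge2$. With probability at least $1-N^{-1}$, Algorithm 2 returns a matrix $\check B$ and a subspace $\mathcal H\subseteq\mathbb R^q$ of dimension at least $q-1$ such that*

$$\|\Sigma^{1/2}(\check B-B^*)P_{\mathcal H}\|_2\le C\sigma\sqrt{\frac{(p+q)\log^3N}{\alpha N}}. \tag{10}$$

Each of the logarithmically many sweeps may fail in a different direction. The proof shows that these losses do not accumulate, by tracking the product of the two largest eigenvalues of $\Omega$.

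**Theorem 6.** *Suppose Assumption 2 holds. For any estimator $\hat B$, each of the inequalities*

$$\|\hat B-B^*\|_F\ge c\sigma\sqrt{\frac{r(p+q)}{\alpha N}},\qquad \|\hat B-B^*\|_2\ge c\sigma\sqrt{\frac{p}{\alpha^2N}}$$

*holds with probability at least $3/4$ in some model satisfying Assumption 1, with $\Sigma=I_p$ and $\mathcal N(0,\sigma^2I_q)$ noise on the clean rows.*

These are the usual low-rank bound and the univariate bound of d'Orsi et al. (2021b), which we verify for our model. They show that (8) gives the minimax rate. They also show that $P_{\mathcal H}$ cannot be removed from (10).

## 5 CONCLUSION

For design-independent outliers, the cost of not knowing the clean rows is that of one univariate robust regression, whatever the rank and the number of responses. Several limitations remain. The analysis uses a Gaussian design, the constants $C_\delta$ and $K_\delta$ are not optimized, and we report no experiments. The second lower bound also lets a shift depend on the noise in its own row. Non-Gaussian designs and the exact constant in the remainder are left open.

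## A DISTRIBUTED ALGORITHMS FOR O3R

Put $\kappa=\delta/20$, $\omega_0=1+\ell N^2$, and $T=\lceil2\log_2\omega_0\rceil+1$. Assign each row independently to one batch, with the following probabilities:

- $\delta/\{T(d_0+1)\}$ for each round of $T$ preliminary sweeps;
- $1-2\delta$ for the bulk round of a final sweep;
- $\delta/d_0$ for each peeling round of the final sweep.

Both algorithms start from the valid pair $(B,\Omega)=(0,\omega_0I_q)$. Their estimates are multiplied by $\sigma$ to undo the rescaling.

**Algorithm 1** (Estimation of the whole matrix)

1. Repeat $T$ times: run a full sweep and set $(B,\Omega)\leftarrow(B^+,I_q+\kappa\Omega)$.
2. Run the final full sweep, and call its output $\tilde B$.
3. Return a minimizer $\hat B$ of $\|X(B'-\tilde B)\|_F$ over $\operatorname{rank}(B')\le r$, where $X$ is the design matrix. This needs only $X^\top X$ and a singular value decomposition.

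**Algorithm 2** (Estimation on a hyperplane) Repeat at most $T$ times:

1. Run a partial sweep. Put $\nu=\Omega^{1/2}z$ and $\mathcal H=\nu^\perp$.
2. If $v^\top\Omega v\le260$ for every unit $v\in\mathcal H$, return $\check B=B^+$ and $\mathcal H$.
3. Otherwise set $(B,\Omega)\leftarrow(B^+,I_q+\kappa\Omega+2\nu\nu^\top)$.

## B PROOFS OF MAIN RESULTS

The algorithms are equivariant under $x\mapsto\Sigma^{-1/2}x$ and $B\mapsto\Sigma^{1/2}B$, so we take $\Sigma=I_p$ and $\sigma=1$. The constant $K_\delta$ is chosen after all other constants.

Since $T\le C\log N$, every expected batch size $b$ is at least $N/(C_\delta\log N)$. By Assumption 2, $\alpha b$ therefore exceeds any required multiple of $(p+mq)\log^3N$. By Chernoff's inequality, with probability at least $1-N^{-5}$, every batch has between $b/2$ and $2b$ rows, of which at least $(1-\delta)\alpha b$ are clean. We condition on such an assignment.

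Gaussian covariance concentration (Vershynin, 2018, Theorem 4.6.1) gives, in each round,

$$\|\hat\Sigma^{-1}-I_p\|_2\le C\sqrt{(p+u)/b} \tag{B.1}$$

with probability at least $1-e^{-u}/2$. We order the rows of a batch machine by machine, so that $A_i$ depends only on earlier rows.

### B.1 Step 1: The bulk round

Here $\operatorname{tr}A_i=1+1/\delta$, and Lemma C.2 gives

$$W\ge W_0:=(1-4\delta)\delta\alpha b.$$

Since $\beta=1$, we have $\psi_i^\top A_i\psi_i=w_i^2(t_i-1)\le w_i$. It follows that

$$\|\psi_i\|_2^2\le q,\qquad \psi_i^\top\Pi_i\psi_i\le\delta w_i,\qquad \|A_i\psi_i\|_2^2\le(1+1/\delta)w_i.$$

The Golden–Thompson inequality states that $\operatorname{tr}e^{H+Y}\le\operatorname{tr}(e^He^Y)$ for symmetric $H,Y$. Take $H=\delta S_i/q$ and $Y=\delta\psi_i\psi_i^\top/q$. Because $0\preceq Y\preceq\delta I$, we have $e^Y\preceq I+(1+\delta)Y$. Hence

$$\log\operatorname{tr}e^{H+Y}-\log\operatorname{tr}e^{H}\le(1+\delta)\delta^2w_i/q.$$

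On each machine the logarithm of the trace starts at $\log q$, and it dominates the largest eigenvalue of the exponent. Telescoping and summing over machines gives

$$\|V\|_2\le(1+\delta)\delta W+\frac{mq\log q}{\delta}\le(1+2\delta)\delta W. \tag{B.2}$$

By (3), $Q=2W^{-1}\sum_iA_i\psi_i\psi_i^\top$. Therefore

$$\|Q\|_F\le\frac2W\Big(\sum_i\|A_i\psi_i\|_2^2\Big)^{1/2}\|V\|_2^{1/2}\le2\sqrt{(1+\delta)(1+2\delta)}\le3.$$

The choice of $d_0$ now yields

$$\|PQ\|_2\le\delta,\qquad\|(I-PQ)^{-1}-I\|_2\le2\delta,\qquad\|Q(I-PQ)^{-1}\|_2\le4. \tag{B.3}$$

Apply Lemma C.1 with $\lambda=e_0/\delta$, and let $M$, $\psi_i^*$ and $V^*$ be as defined there. Part (c) and (B.2) give

$$\|V^*\|_2\le\bar v:=(1+C\delta)\delta W.$$

Put $E_0=M/W$. Since $W\ge W_0\ge\delta\alpha b/2$, parts (a) and (b) give

$$\|E_0\|_2\le Ce_0,\qquad\|G/W-D(I-Q)-E_0\|_2\le C\delta e_0.$$

Validity implies $\|D\|_2\le\ell^{-1/2}\le\delta$, and Assumption 2 implies $e_0\le\delta$. Thus $\|G/W\|_2\le C\delta$. By (B.1),

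$$\Xi:=\tilde D-D(I-Q)\quad\text{satisfies}\quad\|\Xi-E_0\|_2\le C\delta e_0. \tag{B.4}$$

We next prove (7). Let $k=\dim\mathcal T$. Given the earlier rows and $\eta_i$, the vector $\psi_i^*$ is fixed and $x_i$ is standard Gaussian. For each fixed $Z$, therefore,

$$\mathbb E\exp\Big(\langle Z,M\rangle-\tfrac12\sum_i\|Z\psi_i^*\|_2^2\Big)=1.$$

When $\|V^*\|_2\le\bar v$, the sum is at most $\bar v\|Z\|_F^2$. Integrating over a centered Gaussian $Z\in\mathcal T$ with covariance $W_0^{-1}I_k$ gives

$$\mathbb E\Big[\mathbf 1\{\|V^*\|_2\le\bar v\}\,(1+\bar v/W_0)^{-k/2}\exp\Big(\frac{\|P_{\mathcal T}M\|_F^2}{2(\bar v+W_0)}\Big)\Big]\le1.$$

Apply Markov's inequality and $\log(1+x)\le x$. Outside a further event of probability $e^{-u}$,

$$\|P_{\mathcal T}E_0\|_F^2\le\frac{\bar v+W_0}{W^2}\Big(\frac{k\bar v}{W_0}+2u\Big)\le\frac{(1+C\delta)\delta k+Cu}{W_0}.$$

This is (7).

### B.2 Step 2: The peeling rounds

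Use Lemma C.1 and (B.1) with $u+\log d_0$ in place of $u$. Combining the three parts of the lemma, the round of dimension $d$ satisfies

$$\|G-DU_dJ\|_2\le C_\delta\{\lambda(\|V\|_2+W)+(p+u)/\lambda\}.$$

Since $DU_dJv_R/s=Dz_d$, we obtain

$$\|\hat\theta_d-Dz_d\|_2\le\frac{C_\delta}{s}\Big\{\lambda(\|V\|_2+W)+\frac{p+u}{\lambda}\Big\}+C_\delta\sqrt{\frac{p+u}{b'}}. \tag{B.5}$$

Put $W'=\sum_iw_i/t_i$. Lemma C.2 gives $W\ge W'\ge\alpha b'/6$, and (3) gives

$$ds\ge\operatorname{tr}J=(d-2\beta)W+2\beta W'.$$

*Case $d\ge2$.* Here $ds\ge\gamma W+\alpha b'/6$ and $\|\psi_i\|_2^2\le d\,t_i^{2\gamma-1}$. If $t_i\le\alpha^{-2}$, then $t_i^\gamma\le2$, so $t_i^{2\gamma-1}\le2w_i$. Otherwise $t_i^{2\gamma-1}\le t_i^{-1/2}\le\alpha$. Thus

$$\|V\|_2\le d(2W+2\alpha b')\le14dW.$$

The first term in (B.5) is at most $C_\delta\{\lambda/\gamma+(p+u)/(\lambda\alpha b')\}$. Taking $\lambda=\sqrt{\gamma(p+u)/(\alpha b')}$ gives

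$$\|\hat\theta_d-Dz_d\|_2^2\le C_\delta\frac{p+u}{\gamma\alpha b'}. \tag{B.6}$$

*Case $d=1$.* Put $f=\hat\theta_1-Dz_1$. In a full sweep, $s=W'\ge\alpha b'/6$ and $\max\{V,W\}\le2b'$. Taking $\lambda=\sqrt{(p+u)/b'}$ gives $\|f\|_2^2\le C_\delta(p+u)/(\alpha^2b')$. In a partial sweep, $\|f\|_2^2\le\|D\|_2^2\le1/\ell$.

Finally, $\sum_dz_dz_d^\top=I-P$, so $D(I-PQ)=D(I-Q)+\sum_dDz_dz_d^\top Q$. Substituting into (5),

$$F=\Big\{\Xi+\sum_{d=1}^{d_0}(\hat\theta_d-Dz_d)z_d^\top Q\Big\}(I-PQ)^{-1}.$$

Set $E_1=\Xi(I-PQ)^{-1}-E_0$, and let $E_2$ collect the terms with $d\ge2$. The term with $d=1$ is $fz^\top$. The remaining bounds follow from (B.3), (B.4) and (B.6). The failure probabilities sum to at most $3e^{-u}+N^{-3}$, which proves Proposition 3. ∎

### B.3 Step 3: Proof of Theorem 4

Apply Proposition 3 to the preliminary sweeps with confidence parameter $3\log N$. Since $\log(e/\alpha)\le1/\alpha$, each satisfies

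$$\ell\|F\|_2^2\le C_\delta\Big(\frac q{\alpha N}+\frac p{\alpha^2N}\Big)\log^3N\le\kappa.$$

Hence $(B^+,I+\kappa\Omega)$ is valid, and validity persists by induction. The final sweep starts from $\Omega=\omega I$ with

$$\omega\le(1-\kappa)^{-1}+\kappa^T\omega_0\le1+\delta.$$

Apply Proposition 3 to that sweep, where $b=(1-2\delta)N$. Put $E=\tilde B-B^*=\sqrt\omega F$ and $e_1=\sqrt{(p+u)/(\alpha^2N)}$. Then

$$\varrho:=\sup\{\langle E,Z\rangle:\operatorname{rank}Z\le2r,\ \|Z\|_F\le1\}\le C\sqrt r\,e_0+C_\delta e_1.$$

Let $S=(X^\top X/N)^{1/2}$. With probability at least $1-N^{-3}$, we have $\|S^2-I\|_2\le\delta$. Comparing $\hat B$ with $B^*$ in its defining minimization gives

$$\|S(\hat B-B^*)\|_F^2\le2\langle E,S^2(\hat B-B^*)\rangle.$$

Thus $\|\hat B-B^*\|_F\le C\varrho$. Since $p+q\le2(p+q-r)$, this proves (8) with an absolute $\Lambda$.

Now assume (9), and take

$$\mathcal T=\{B^*Z_1+Z_2B^*:Z_1\in\mathbb R^{q\times q},\ Z_2\in\mathbb R^{p\times p}\}.$$

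This is the tangent space to the rank-$r$ matrices at $B^*$. It has dimension $r(p+q-r)$, and its elements have rank at most $2r$. By (6) and (7),

$$\|P_{\mathcal T}E\|_F\le(1+C\delta)\sqrt{\frac{r(p+q-r)}{\alpha N}}+C\delta\sqrt r\,e_0+C_\delta e_1. \tag{B.7}$$

The tangent space at $SB^*$ is $S\mathcal T$. For $Z\in\mathcal T$ with $\|Z\|_F=1$,

$$\langle SE,SZ\rangle\le\|P_{\mathcal T}E\|_F+\delta\varrho,\qquad\|SZ\|_F\ge\sqrt{1-\delta}.$$

Also $\|E\|_2\le Ce_0+C_\delta e_1$, so (9) gives $\|SE\|_2\le\delta s_r(SB^*)$. The matrix $S\hat B$ is a best rank-$r$ approximation of $SB^*+SE$. Lemma C.3 therefore gives

$$\|\hat B-B^*\|_F\le(1+C\delta)(\|P_{\mathcal T}E\|_F+\delta\varrho).$$

With (B.7), this is (8) with $\Lambda=1+C\delta$. A union bound over the sweeps gives the stated probability. ∎

### B.4 Step 4: Proof of Theorem 5

Apply Proposition 3 with $u=3\log N$. In every sweep, $F_0=E_0+E_1+E_2$ satisfies

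$$\|F_0\|_2^2\le C\frac{(p+q)\log^3N}{\alpha N}\le\frac{\kappa}{2\ell}. \tag{B.8}$$

Since $\|f\|_2^2\le1/\ell$, we have $\ell F^\top F\preceq\Gamma:=\kappa I+2zz^\top$. The updated scale is $\Omega^+=I+\Omega^{1/2}\Gamma\Omega^{1/2}$, so validity is preserved.

Suppose the algorithm stops. For every unit $v\in\mathcal H$, we have $z^\top\Omega^{1/2}v=0$, and hence

$$\|(\check B-B^*)v\|_2=\|F_0\Omega^{1/2}v\|_2\le\sqrt{260}\,\|F_0\|_2.$$

By (B.8), this gives (10). It remains to show that the algorithm stops.

Let $\pi(\Omega)=s_1(\Omega)s_2(\Omega)$. As $\Omega\succeq I$, we have $\pi(\Omega)\ge s_1(\Omega)\ge1$. Suppose a sweep does not stop. Then some unit $v\perp\nu$ has $\vartheta:=v^\top\Omega v>260$. We claim that

$$\|\nu\|_2^2\le16\,\pi(\Omega)/\vartheta. \tag{B.9}$$

This is trivial if $\nu=0$. Otherwise both

$$O_1=\big[z/\|z\|_2,\ \Omega^{1/2}v/\sqrt\vartheta\big],\qquad O_2=\big[\nu/\|\nu\|_2,\ v\big]$$

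have orthonormal columns. The $2\times2$ matrix $O_1^\top\Omega^{1/2}O_2$ is triangular, with diagonal entries $\|\nu\|_2/\|z\|_2$ and $\sqrt\vartheta$. Its determinant is at most $\sqrt{\pi(\Omega)}$. Since $\|z\|_2\le4$, (B.9) follows.

Let $\mu_1\ge\mu_2$ be the two largest eigenvalues of $\Omega^{1/2}\Gamma\Omega^{1/2}$. The product of the two largest singular values is submultiplicative, being the norm of the second exterior power. Hence

$$\mu_1\mu_2\le\pi(\Gamma)\pi(\Omega)\le33\kappa\,\pi(\Omega).$$

Also $\mu_1\le\kappa\pi(\Omega)+2\|\nu\|_2^2$ and $1\le\pi(\Omega)/\vartheta$. Using (B.9) and $\kappa=1/160$,

$$\pi(\Omega^+)=(1+\mu_1)(1+\mu_2)\le1+2\mu_1+\mu_1\mu_2\le\Big(\frac{65}\vartheta+35\kappa\Big)\pi(\Omega)\le\frac{\pi(\Omega)}2.$$

After $T$ sweeps without stopping, we would have $\pi(\Omega)\le2^{-T}\omega_0^2<1$, a contradiction. ∎

### B.5 Step 5: Proof of Theorem 6

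We give $k$ entries of $B^*$ independent $\mathcal N(0,\tau^2)$ priors and set the rest to zero. The mutual information between $B^*$ and the data is at most the average Kullback–Leibler divergence from the model with $B^*=0$.

*First inequality.* Use the first $r$ rows or the first $r$ columns, so that $k=r\max\{p,q\}$. Let $\eta_i\sim\mathcal N(0,I_q)$ on $\lceil\alpha N\rceil$ rows, and $\eta_i\sim\mathcal N(0,I_q/\alpha)$ on the others. The information is at most $\frac32\alpha Nk\tau^2$. Take $\tau^2=1/(2\alpha N)$.

*Second inequality.* Use the first column, so that $k=p$. If $\alpha>1/4$, let every $\eta_i$ be standard Gaussian. Otherwise, replace the law of its first coordinate by the density $\frac a2e^{-a|t|}$ with $a=4\alpha$. The ratio of this density to the standard normal density is at least

$$\tfrac a2\sqrt{2\pi}\,e^{-a^2/2}\ge2\alpha.$$

We may therefore generate each row by labelling it clean with probability $2\alpha$, in which case its noise is $\mathcal N(0,I_q)$. Given the labels, the rows are independent. At least $\alpha N$ are clean, except with probability $e^{-\alpha N/4}$.

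Shifting this density by $h$ has divergence $a|h|+e^{-a|h|}-1\le8\alpha^2h^2$. The same upper bound holds in the Gaussian case $\alpha>1/4$. The information is thus at most $8\alpha^2Nk\tau^2$. Take $\tau^2=1/(8\alpha^2N)$.

In both constructions, Lemma C.4 shows that the error on the $k$ entries is at least $c\tau\sqrt k$ with probability at least $7/8$. Also $k\tau^2\le N$, so $\|B^*\|_F\le N$ except with probability $1/N$. Since $7/8-1/N-e^{-\alpha N/4}>3/4$, some admissible choice of $B^*$ and labels gives each claim. ∎

## C TECHNICAL LEMMAS

**Lemma C.1.** *Consider a round from a valid pair, under the conventions of Appendix B. Thus $A_i$ depends only on earlier rows, $A_i\succeq I_d/d$, and $\operatorname{tr}A_i\le2/\delta$. Define $w_i^*$ and $\psi_i^*$ as in (3), with the same $A_i$ but with $U^\top\Omega^{-1/2}\eta_i$ in place of $\rho_i$. Put*

$$M=\sum_ix_i\psi_i^{*\top},\qquad V^*=\sum_i\psi_i^*\psi_i^{*\top}.$$

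*For fixed $u\ge1$ and $0<\lambda\le c$, with probability at least $1-e^{-u}/2-N^{-9}$:*

(a) $\|M\|_2\le C\{\lambda\|V^*\|_2+(p+d+u)/\lambda\}$;

(b) $\|G-DUJ-M\|_2\le C\delta^2\{\lambda(\|V^*\|_2+W)+(p+d+u)/\lambda\}$;

(c) $\|V^*\|_2^{1/2}\le(1+3\delta^2)\|V\|_2^{1/2}+C\delta^2(W+d+u)^{1/2}$.

*Proof.* Let $\mathbb E_i$ denote expectation given the earlier rows and $\eta_i$. Under it, $x_i$ is standard Gaussian, while $A_i$, $w_i^*$ and $\psi_i^*$ are fixed.

We use $1/4$-nets of the unit spheres in $\mathbb R^p$ and $\mathbb R^d$, of sizes at most $9^p$ and $9^d$. They determine spectral norms up to a factor of two. Fix net vectors $a$ and $v$, and put $h_i=|v^\top\psi_i^*|$. Then $\sum_ih_i^2\le\|V^*\|_2$. Also $h_i\le\sqrt d$, because $\beta\ge1/2$ and $A_i\succeq I_d/d$.

**Step 1: The Gaussian term.** The variable $\exp(\lambda a^\top Mv-\frac12\lambda^2\sum_ih_i^2)$ has mean one. Markov's inequality and a union bound give (a).

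**Step 2: Stability of the weights.** Put $g_i=(DU)^\top x_i$, so that $\rho_i=U^\top\Omega^{-1/2}\eta_i+g_i$. Let $n_i=\|A_i^{1/2}g_i\|_2$. Its conditional mean and its Lipschitz constant in $x_i$ are both at most

$$\|D\|_2\sqrt{\operatorname{tr}A_i}\le\sqrt{2/(\delta\ell)}=\delta^2/\sqrt{50\log N}. \tag{C.1}$$

By Gaussian concentration, the event $\mathcal A_i=\{n_i\le\delta^2\}$ fails with conditional probability at most $N^{-10}$.

Let $\chi_i=w_i/w_i^*$. The triangle inequality for the norm of $(1,A_i^{1/2}\rho)$ gives

$$\chi_i^{\pm1}\le(1+n_i)^2,\qquad\psi_i=\chi_i(\psi_i^*+w_i^*g_i). \tag{C.2}$$

On $\bigcap_i\mathcal A_i$, we therefore have $\chi_i^{\pm1}\le1+3\delta^2$ and $\sum_iw_i^*\le2W$.

The centered Gaussian $v^\top g_i/\delta^2$ has variance at most one, so

$$\mathbb E_i\exp\{w_i^*(v^\top g_i)^2/(4\delta^4)\}\le(1-w_i^*/2)^{-1/2}\le e^{w_i^*/2}.$$

Iterating, and then using Markov's inequality and the net, gives

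$$\Big\|\sum_iw_i^*g_ig_i^\top\Big\|_2\le C\delta^4\Big(\sum_iw_i^*+d+u\Big).$$

Since $\psi_i^*=\psi_i/\chi_i-w_i^*g_i$ and $w_i^*\le1$, part (c) follows.

**Step 3: The remainder.** Let

$$\xi_i=a^\top\{x_i(\psi_i-\psi_i^*)^\top-DUJ_i\}v.$$

Gaussian integration by parts gives $\mathbb E_i[x_i\psi_i^\top]=DU\,\mathbb E_iJ_i$, so $\mathbb E_i\xi_i=0$. By (3), (C.1), and $2\sqrt{t_i-1}\le t_i$,

$$|a^\top DUJ_iv|\le\delta^2(w_i+|v^\top\psi_i|).$$

Together with (C.2), this gives $\mathbb E_i\xi_i^2\le Cd$. It also shows that $\bar\xi_i=\delta^{-2}\xi_i\mathbf 1_{\mathcal A_i}$ satisfies $|\bar\xi_i|\le Y_1+Y_2$, where

$$Y_1=Ch_i(1+|a^\top x_i|),\qquad Y_2=Cw_i^*(1+|a^\top x_i|)(1+|v^\top g_i|/\delta^2).$$

Conditionally, $Y_1$ has sub-Gaussian norm at most $Ch_i$, and $Y_2$ has sub-exponential norm at most $Cw_i^*$. Split $\bar\xi_i$ into the two parts $\bar\xi_iY_j/(Y_1+Y_2)$ and center each. The standard moment generating function bounds and Cauchy–Schwarz give

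$$\mathbb E_i\exp\{\lambda(\bar\xi_i-\mathbb E_i\bar\xi_i)\}\le\exp\{C\lambda^2(h_i^2+w_i^*)\}.$$

Since $\mathbb E_i\xi_i=0$, Cauchy–Schwarz also bounds the truncation bias:

$$\sum_i|\mathbb E_i\bar\xi_i|\le C\delta^{-2}\sqrt d\,N^{-4}\le Cd.$$

Markov's inequality and a union bound over the nets now give (b) on $\bigcap_i\mathcal A_i$. The constants can be chosen so that each of the three net arguments fails with probability at most $e^{-u}/6$. ∎

**Lemma C.2.** *In a round from a valid pair, the following holds with probability at least $1-N^{-9}$. In a bulk round, $W\ge(1-4\delta)\delta\alpha b$. In a peeling round, $\sum_iw_i/t_i\ge\alpha b'/6$.*

*Proof.* Condition on the rows before a clean row $i$. Since $x_i$ is centered and independent of $\eta_i$, (2) gives $\mathbb E\rho_i\rho_i^\top\preceq I_d$. By Jensen's inequality, $\mathbb E\,t_i^{-j}\ge(1+\operatorname{tr}A_i)^{-j}$ for $j=1,2$.

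In a bulk round, $w_i=t_i^{-1}$ thus has conditional mean at least $\delta/(1+2\delta)$. In a peeling round, $w_i/t_i\ge t_i^{-2}$ has conditional mean at least $1/4$.

By Chernoff's bound, a sum of $n$ adapted $[0,1]$-valued variables with conditional means at least $\mu$ falls below $(1-\delta)n\mu$ with probability at most $e^{-\delta^2n\mu/2}$. Apply this to the clean rows of the batch. The claims follow from $(1-\delta)^2/(1+2\delta)\ge1-4\delta$ and $(1-\delta)^2/4\ge1/6$. ∎

**Lemma C.3.** *Let $B_1$ have rank $r$ and tangent space $\mathcal T_1$, and let $\|E\|_2\le\delta s_r(B_1)$. A best rank-$r$ approximation $B_2$ of $B_1+E$ satisfies*

$$\|B_2-B_1\|_F\le\|P_{\mathcal T_1}E\|_F/(1-2\delta).$$

*Proof.* Call $Z$ normal at a rank-$r$ matrix $B$ if $Z^\top B=0$ and $ZB^\top=0$. For nonzero normal $Z$, the Eckart–Young theorem shows that $B$ is a best rank-$r$ approximation of $B\pm s_r(B)Z/\|Z\|_2$. Comparing with any $B'$ of rank at most $r$ gives

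$$|\langle Z,B'-B\rangle|\le\frac{\|Z\|_2}{2s_r(B)}\|B'-B\|_F^2.$$

Put $H=B_2-B_1$. Then $Z_1=E-P_{\mathcal T_1}E$ is normal at $B_1$, and $Z_2=E-H$ is normal at $B_2$. Both have spectral norm at most $\|E\|_2$, and $s_r(B_2)\ge(1-\delta)s_r(B_1)$. Therefore

$$\|H\|_F^2=\langle P_{\mathcal T_1}E+Z_1-Z_2,H\rangle\le\|P_{\mathcal T_1}E\|_F\|H\|_F+2\delta\|H\|_F^2.$$

Rearranging proves the claim. ∎

**Lemma C.4.** *Let $\theta\sim\mathcal N(0,\tau^2I_k)$ have mutual information at most $k$ with the data. For an absolute $c>0$, every estimator satisfies $\Pr(\|\hat\theta-\theta\|_2\le c\tau\sqrt k)\le1/8$.*

*Proof.* If $\theta$ were independent of the data, the event would have probability at most $(Cc)^k$, by the bound on the Gaussian density and the volume of a ball. Apply the data processing inequality to the indicator of the event. Its actual probability is then at most

$$\frac{k+\log2}{k\log(1/(Cc))},$$

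which is at most $1/8$ for small enough $c$. ∎
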